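# POLYNOMIAL TIME WITH LINK-BASED STORAGE FOR SEPARABLE MONOTONE NETWORK EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Network equilibrium methods that keep only arc flows need little memory but converge slowly. We show that this trade-off is not inherent. Suppose that demand is fixed or bounded and elastic, that the nonnegative arc costs and the disutilities are separable, continuous and monotone, and that all simple paths are admissible. We give a deterministic method that finds feasible path flows whose objective value is within ε of the minimum. Its running time is polynomial in the network size and in L, the logarithm of a bound on the size, the data and 1/ε. Its working storage is O(L) bits per arc. Neither strong monotonicity nor a condition number of the network is involved. The polynomial has a high degree, so the result concerns complexity rather than practical speed. We also prove that no stepsize rule gives this accuracy dependence to the usual all-or-nothing partial linearization method.

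## KEYWORDS

Network Equilibrium Problem, Partial Linearization Method, Link-Based Storage, Polynomial Complexity

## 1. INTRODUCTION

Algorithms for network equilibrium fall into two groups; see (Boyles et al 2025). Link-based methods, such as the conditional gradient and partial linearization methods (Evans 1976), compute shortest paths, add up the resulting arc flows and forget the paths. They need little memory, but their worst-case work grows as a power of 1/ε. Path-based and origin-based methods (Bar-Gera 2002) reach high accuracy by keeping separate flows for each commodity.

Konnov, Laitinen and Pinyagina (cited below as KLP) make the partial linearization iteration cheaper by replacing linesearch with a majorant sequence of steps. This raises a question: can a method with such small storage solve the problem efficiently to high accuracy?

The guarantees known to us fall short of this. Prescribed steps give polynomial error decay under a coercivity condition (Harks 2026). Decomposition-invariant conditional gradient methods converge linearly with few vectors (Garber et al 2016; see also Garber 2026). However, they need a growth condition and access to faces of the polytope, which aggregate arc flows do not directly provide. The first-order linear programming method of (Cole et al 2023) keeps all variables and depends polynomially on a circuit imbalance measure.

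Polynomial time is attained by the ellipsoid method in the space of arc prices and by interior point methods with decomposition (Zhao 1999). In their usual form both keep a matrix indexed by pairs of arcs. The space-efficient interior point method of (Liu et al 2023) also uses quadratic space for general linear programs. Whether fast convergence requires such memory was asked for general convex problems in (Woodworth et al 2019). For feasibility problems given by a separation oracle, nearly linear memory is known to be insufficient (Blanchard 2024).

We first show that stepsize control cannot answer the question (Proposition 1). Our main result, Theorem 2, then answers it affirmatively for separable monotone problems in which all simple paths are admissible. Accuracy ε in the objective is reached in polynomial time, with dependence on ε only through log(1/ε). The working storage is that of a constant number of arc flow vectors, even with elastic demand. We count storage in bits, so nothing is hidden in long numbers.

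The method has two new elements. One is a concave nonsmooth barrier built from the costs of the best detours. The other is the fact that these detours, which come from two shortest path trees, describe the local geometry of the problem up to a polynomial factor. This geometry can therefore be recomputed instead of stored.

## 2. PARTIAL LINEARIZATION METHOD

To minimize the sum of a smooth function and a simple convex function, the method of (Mine et al 1981) linearizes the first term at $u^k$ and keeps the second. With a minimizer $\bar u^k$ of this model, it sets

$$u^{k+1}=u^k+\lambda_k(\bar u^k-u^k),\qquad \lambda_k\in[0,1].\tag{1}$$

In (Konnov 2018) and KLP, the steps are bounded by a majorant that is reduced only when a sufficient descent test fails.

We keep two features of this scheme. Only the arc costs are replaced by prices, while the disutilities stay in the subproblems. Also, a single parameter is reduced only when sufficient progress can no longer be made. Unlike (1), our iteration updates the prices.

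Several other ingredients are borrowed. Logarithmic barriers and local norms come from interior point methods (Dikin 1967), and the elimination of commodity variables is as in (Zhao 1999). The inner loop uses the null steps of (Wolfe 1975) with the classical perceptron estimate. Routes obtained by joining two shortest paths are standard in route planning (Abraham et al 2013).

## 3. NETWORK EQUILIBRIUM PROBLEMS

We use the separable case of the model of (Dafermos 1982), with demand bounds as in KLP. Let $(V,A)$ be a directed graph without isolated nodes, $m=|A|$, and let $W$ be the set of O/D pairs. Each pair has distinct end nodes and a nonempty path set $P_w$. Put

$$U=\Big\{(x,y)\ \Big|\ x\ge0,\ \sum_{p\in P_w}x_p=y_w\in[\hat\gamma_w,\check\gamma_w],\ w\in W\Big\}.$$

The vector $\chi_p$ counts how often a path or walk $p$ uses each arc, and the arc flows are $f=\sum_p x_p\chi_p$. Given arc costs $c_a$ and disutilities $h_w$, define

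$$\psi(x,y)=\sum_{a\in A}\mu_a(f_a)-\sum_{w\in W}\sigma_w(y_w),\qquad \mu_a(z)=\int_0^z c_a,\quad \sigma_w(z)=\int_0^z h_w .$$

We make the following assumptions.

**(A1)** Each $c_a$ is continuous, nonnegative and nondecreasing. Each $h_w$ is continuous and nonincreasing.

**(A2)** The set $P_w$ consists of all simple paths of the pair $w$. The bounds $0\le\hat\gamma_w\le\check\gamma_w$ are integers.

Rational bounds become integers after a change of units. By (A1), $\psi$ is convex, and its minimizers over $U$ are exactly the equilibria. We write $\psi^*$ for the minimum.

In this model, $\bar u^k$ in (1) is found separately for each pair. One computes the shortest path cost $\pi$, minimizes $\pi y-\sigma_w(y)$ over the demand interval, and puts this demand on one shortest path.

Sublinear lower bounds for the conditional gradient method are known for solutions on the boundary; see (Canon et al 1968) for linesearch and (Harks 2026) for prescribed steps. The next bound holds for all steps, although the solution is interior and $\psi$ is strongly convex. In that situation, full linearization with exact linesearch converges linearly (Guélat et al 1986).

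**Proposition 1** *Take one pair joined by two parallel arcs, with $c_a(z)=z$, $h(y)=21-10y$ and $y\in[0,3]$. Let $y^0\in[2.01,2.1]$. For all steps $\lambda_k\in[0,1]$ and all choices of one shortest path per iteration, method (1) satisfies*

$$\psi(u^k)-\psi^*\ge 5\,(100+18k)^{-2}.$$

**Proof.** The solution is $f=(1,1)$. Put $e=y-2$ and $\xi=|f_1-f_2|$, so that $\psi-\psi^*=(21e^2+\xi^2)/4$. If $y\le2.1$, then $\pi\in[0,1.05]$ and

$$\bar y=2+(\xi-e)/20\in[1.995,2.1].$$

Hence $y\le 2.1$ throughout. With $s=\xi+\bar y\in[1.995,4.2]$, one step gives

$$e^+=e+\lambda(\xi-21e)/20,\qquad \xi^+=|\xi-\lambda s|.$$

For $E=e+\xi^2/200$, it follows that

$$E^+=E-1.05\lambda e+\lambda\xi\Big(\frac1{20}-\frac s{100}\Big)+\frac{\lambda^2s^2}{200}\ge E-1.05\lambda e+\frac{\lambda^2}{51}.$$

Suppose that $E\ge\theta$, where $0<\theta\le0.01$. If $\lambda\le20/21$, then $e\le E$ gives

$$E^+\ge(1-1.05\lambda)\theta+\lambda^2/51\ge\theta-15\theta^2\ge\theta/(1+18\theta).$$

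If $\lambda>20/21$, then $e\le\min\{E,0.1\}$ gives $E^+\ge-0.005+\lambda^2/51>0.01$. By induction, $E_k\ge1/(100+18k)$. Finally, $E\le|e|+0.0105\,\xi$, and the Cauchy–Schwarz inequality yields $5E^2\le\psi-\psi^*$. ∎

We now fix the model of computation. Let $\Gamma=\sum_w\check\gamma_w$. Let $M=2^L\ge64$, with $L$ an integer, be a given upper bound for

$$|V|,\quad |A|,\quad |W|,\quad \Gamma,\quad 1/\varepsilon,\quad \max_a c_a(\Gamma),\quad \max_w\max_{0\le y\le\check\gamma_w}|h_w(y)|.$$

**(A3)** The input is read-only and the output is write-only. Deterministic subroutines evaluate $\mu_a$ and $\sigma_w$ at arguments of $O(L)$ binary digits, to any prescribed accuracy of $O(L)$ digits.

We count calls to these subroutines, but not their internal work or memory. All constants in $O(\cdot)$ are absolute.

## 4. PARTIAL LINEARIZATION METHOD WITH DETOURS

We first replace the data by convex sequences, which are evaluated on demand and never stored. Put $Q=M^6$. For $i=a\in A$, consider $\mu_a$ on $[0,\Gamma]$. For $i=w\in W$, consider $-\sigma_w$ on $[\hat\gamma_w,\check\gamma_w]$. Let $z_i(0),\dots,z_i(Q)$ be equally spaced points from the left end of the interval to the right end.

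Define $\varphi_i(n)$ by evaluating the function at $z_i(n)$ with error at most $Q^{-3}/2$ and adding $n^2Q^{-3}$. The added term compensates for the errors in each second difference. Thus $\varphi_i$ is a convex sequence, and it differs from the exact values by at most $2/Q$.

A *plan* is an affine function $r$ of the price vector $t\in\mathbb R^m$, and $r'$ denotes its gradient. Plans are grouped into *blocks* of three kinds.

- The block of an arc $a$ has the plans $\varphi_a(n)-z_a(n)t_a$, where $0\le n\le Q$.
- The block of a pair $w$ has the plans $\varphi_w(n)+z_w(n)\langle\chi_p,t\rangle$. Here $0\le n\le Q$, and $p$ is a walk from the origin to the destination with fewer than $2|V|$ arcs.
- The *guard* block of an arc $a$ has the three plans $0$, $Z(t_a-\delta)$ and $Z(M-t_a)$, where $\delta=M^{-4}$ and $Z=M^{16}$.

Let $\ell_i(t)$ be the least value of a plan in block $i$. The dual function is $\Phi=\sum_i\ell_i$. A *mixture* is a sum, over all blocks, of a convex combination of the plans of each block. Every mixture $F$ satisfies $F\ge\Phi$.

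A mixture also defines a point of $U$. A plan $(n,p)$ of the pair $w$ with weight $\omega$ sends the flow $\omega z_w(n)$ along $p$, after its cycles have been erased.

Next we distinguish certain subsets of each block, called *marks*. A *class* is the set of even multiples, or the set of odd multiples, of $2^\kappa$ in $\{0,\dots,Q\}$, where $0\le\kappa\le6L$.

- An arc block has one mark for each class $C$, consisting of the plans with $n\in C$.
- A pair block has one mark for each class $C$ and each arc $a$ lying on some walk of the pair. It consists of the plans with $n\in C$ and $a\in p$.
- Each guard plan is a mark by itself.

The marks cover each block and do not depend on $t$. Their total number $\nu$ exceeds the number of blocks, and

$$12L\le\nu\le M^4,\qquad \nu=O(m|W|L).$$

**Algorithm A** (one block, prices $t>0$)

1) For a pair, compute a shortest path tree from its origin and another into its destination. Let $p^-(v)$ and $p^+(v)$ be the tree paths to and from the node $v$. The *detour* through $a=(v,\bar v)$ is the walk $p_a=p^-(v)\,a\,p^+(\bar v)$.

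2) In each mark $j$, select a cheapest plan $r_j$. For a mark $(C,a)$, use the walk $p_a$, which is optimal because $z_w(n)\ge0$. The best $n\in C$ is found by bisection, since the value is convex in $n$.

3) Take the cheapest selected plan as the *base plan* $b_i$. Then $b_i(t)=\ell_i(t)$.

Ties are broken by a fixed rule. Up to discretization, the base plan of a pair solves the usual partial linearization subproblem.

Let $\tau\in[M^{-10},M^3]$ be a parameter. For a plan $r$ and a mark $j$ of block $i$, put

$$s_r(t)=2\nu\tau+r(t)-\ell_i(t),\qquad s_j(t)=s_{r_j}(t),\qquad e_j(t)=r_j'-b_i',$$

where $r_j$ and $b_i$ are selected at $t$. Define

$$\Theta(t)=\Phi(t)+\tau\sum_j\ln\frac{s_j(t)}{2\nu\tau},\qquad g(t)=\sum_i b_i'+\tau\sum_j\frac{e_j(t)}{s_j(t)},\qquad H(t)=\sum_j\frac{e_j(t)e_j(t)^{\top}}{s_j(t)^2}.$$

We work in $\Omega=(0,2M]^m$ and also use the box $T=[\delta,M]^m$. On $\Omega$, two plans of one block differ by at most $3MZ$. Hence $1\le s_j/(2\nu\tau)\le M^{27}$. Since $27\ln M\le2\nu$, we obtain

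$$\Phi\le\Theta\le\Phi+2\nu^2\tau\quad\text{on }\Omega.\tag{2}$$

The guard of each arc has a mark for which $e_j$ is a multiple of the corresponding unit vector, of length at least $Z$, and $s_j\le4MZ$. Consequently,

$$(4M)^{-2}I\preceq H(t)\preceq M^{O(1)}I,\qquad \|g(t)\|_2\le M^{O(1)}\quad\text{on }\Omega.\tag{3}$$

We write $\|d\|_t=\langle d,H(t)d\rangle^{1/2}$ and $\|q\|_t^*=\langle q,H(t)^{-1}q\rangle^{1/2}$. Finally, put

$$B=36|V|,\qquad \rho=\frac1{8B},\qquad \alpha=\frac{\tau}{12B\nu},$$

and let $K$ be the least power of two with $\sqrt K\ge180B^2\nu^3$.

**Partial linearization method with detours (PLD)**

*Step 0.* Set $t=(1,\dots,1)$ and $\tau=M^3$.

*Step 1.* Compute a rounded value $\tilde g$ of $g(t)$. Set $q=\tilde g$ and $k=1$.

*Step 2.* Let $\hat d=H(t)^{-1}q/\|q\|_t^*$, with $\hat d=0$ if $q=0$. Compute a rounded value $d$ of $\rho\hat d$ and a rounded value $\tilde g$ of $g(t+d)$.

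*Step 3.* If $\langle\tilde g,d\rangle\ge\alpha\rho$, set $t=t+d$ and go to Step 1. Otherwise set $q=q+\tilde g$ and $k=k+1$, and go to Step 2 if $k<K$.

*Step 4.* If $\tau=M^{-10}$, stop. Otherwise halve $\tau$ and go to Step 1.

We call $t$ the *center*, and the iterations with one value of $\tau$ a *stage*. The rounding must satisfy

$$\|d-\rho\hat d\|_t\le\rho,\qquad \|\tilde g-g\|_t^*\le\alpha/4,\qquad |\langle\tilde g,d-\rho\hat d\rangle|\le\alpha\rho,\tag{4}$$

where $g$ is the exact vector approximated by $\tilde g$. Section 5 explains how to achieve (4) and how to write out the flows.

The first lemma connects plans with the original problem.

**Lemma 1** *(i) For $t\ge0$, we have $\Phi(t)\le\psi^*+M^{-2}-Z\operatorname{dist}_\infty(t,T)$.*

*(ii) The point $u\in U$ defined by a mixture $F$ satisfies $\psi(u)\le\max_TF+2M^{-2}$.*

**Proof.** (i) Take a minimizer of $\psi$. Round its demands down and its arc flows up to the grids, and use shortest paths at $t$. The price terms of the resulting arc and pair plans have a nonpositive sum. Their constant terms add up to at most

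$$\psi^*+2M(M^2+2)/Q\le\psi^*+M^{-2}.$$

The guard of $a$ contributes $-Z\operatorname{dist}(t_a,[\delta,M])$.

(ii) Let $z_a$ be the weighted mean of the grid points in the block of $a$. Let $\bar f\ge f$ be the arc flows before cycles are erased. Guard plans are nonnegative on $T$, so Jensen's inequality gives

$$F(t)\ge\sum_a\mu_a(z_a)-\sum_w\sigma_w(y_w)-4M/Q+\langle t,\bar f-z\rangle,\qquad t\in T.$$

Choose $t_a=M$ if $\bar f_a>z_a$, and $t_a=\delta$ otherwise. Since $\mu_a$ is nondecreasing and $M$-Lipschitz on $[0,\Gamma]$,

$$\mu_a(f_a)\le\mu_a(z_a)+t_a(\bar f_a-z_a)+\delta M.$$

Summing over $a$ proves the claim. ∎

The next lemma is the central observation: the few selected plans control all the plans.

**Lemma 2** *For $t\in\Omega$, every plan $r$ of block $i$ and every $d\in\mathbb R^m$,*

$$|\langle r'-b_i',d\rangle|\le B\,s_r(t)\,\|d\|_t.\tag{5}$$

**Proof.** It suffices to find a representation

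$$r'=\sum_j\theta_jr_j',\qquad\sum_j\theta_j=1,\qquad\sum_j|\theta_j|\le B,\tag{6}$$

that uses only selected plans of block $i$ with $r_j(t)\le r(t)$. Indeed, then $r'-b_i'=\sum_j\theta_je_j$, and $|\langle e_j,d\rangle|\le s_j\|d\|_t\le s_r\|d\|_t$. Guard plans are themselves selected, so two cases remain.

*Case 1. An arc block.* The value of plan $n$ is convex in $n$, and its gradient is affine in $n$. One of the two classes with $\kappa=0$ supplies a selected global minimizer $n_0$. For $n=n_0$ there is nothing to prove. Otherwise choose $\kappa\ge0$ with

$$2^{\kappa+1}\le|n-n_0|+1<2^{\kappa+2}.$$

The integers from $n_0$ to $n$ include an even and an odd multiple of $2^\kappa$. By convexity, neither is more expensive than $n$. The selected minimizers $n_1,n_2$ of these two classes are therefore no more expensive than $n$. Moreover,

$$|n_1-n_2|\ge2^\kappa>|n-n_0|/4.$$

Hence $n=n_0+\theta(n_1-n_2)$ with $|\theta|<4$. This gives (6) with $\sum_j|\theta_j|\le9$.

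*Case 2. A pair block.* Let $r$ be the plan $(n,p)$, where $p$ has arcs $a_1,\dots,a_N$ and intermediate nodes $v_1,\dots,v_{N-1}$. By the definition of a detour,

$$\chi_p=\sum_{l=1}^N\chi_{p_{a_l}}-\sum_{l=1}^{N-1}\big(\chi_{p^-(v_l)}+\chi_{p^+(v_l)}\big).$$

The walk $p^-(v)p^+(v)$ is itself a detour. It is the detour through the last arc of $p^-(v)$, or through the first arc of $p^+(v)$ if $v$ is the origin.

Each of these $2N-1$ detours is a shortest walk through an arc or a node of $p$, so it is no longer than $p$. As $z_w(n)\ge0$, the gradient $r'$ is an affine combination, with coefficients $\pm1$, of the gradients of fewer than $4|V|$ plans $(n,p_a)$. None of these plans is more expensive than $r$. Apply the argument of Case 1 to each of them, with its arc $a$ fixed and the marks $(C,a)$. This gives (6) with $\sum_j|\theta_j|\le36|V|$. ∎

**Lemma 3** *For $t,\bar t\in\Omega$, we have $\Theta(\bar t)\le\Theta(t)+\langle g(t),\bar t-t\rangle$.*

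**Proof.** Let $\Delta_i$ and $\Delta_j$ be the changes, from $t$ to $\bar t$, of the least values in block $i$ and in mark $j$. Put $\omega_j=\tau/s_j(t)\le1/(2\nu)$. Concavity of the logarithm gives

$$\Theta(\bar t)-\Theta(t)\le\sum_i\Big[\Big(1-\sum_{j\text{ in }i}\omega_j\Big)\Delta_i+\sum_{j\text{ in }i}\omega_j\Delta_j\Big].$$

All coefficients are nonnegative. It remains to use $\Delta_i\le\langle b_i',\bar t-t\rangle$ and $\Delta_j\le\langle r_j',\bar t-t\rangle$. ∎

We call a mixture *admissible at $\bar t$* if it gives each plan $r_j$ selected at $\bar t$ a weight $\omega_j\in[0,2\tau/s_j(\bar t)]$, and gives the remaining weight of each block to its base plan at $\bar t$. The remainder is nonnegative because $\omega_j\le1/\nu$. The weights $\tau/s_j(\bar t)$ give an admissible mixture with gradient $g(\bar t)$.

**Lemma 4** *Let $t,\bar t\in\Omega$ and $\|\bar t-t\|_t\le1/(4B)$. Let $b_i$ be the base plans at $t$. Then:*

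*(i) every mixture $F$ admissible at $\bar t$ satisfies*

$$F(t)\le\Phi(t)+3\nu^2\tau,\qquad \Big\|F'-\sum_ib_i'\Big\|_t^*\le3B\nu^2\tau;$$

*(ii) $\|q\|_{\bar t}^*\le3B\sqrt\nu\,\|q\|_t^*$ for all $q$.*

**Proof.** For a plan $r$ of block $i$, put $\tilde s_r=2\nu\tau+r(\bar t)-b_i(\bar t)$. By (5), $|\tilde s_r-s_r(t)|\le s_r(t)/4$. Taking the minimum over the block gives $0\le b_i(\bar t)-\ell_i(\bar t)\le\nu\tau/2$. Adding this quantity to $\tilde s_r$, we obtain

$$\tfrac34s_r(t)\le s_r(\bar t)\le\tfrac32s_r(t)\quad\text{for every plan }r.\tag{7}$$

(i) Consider the sum of the values $s_r(\bar t)$ with the weights of $F$. Each mark contributes at most $2\tau$, and each base plan at most $2\nu\tau$. The sum is thus at most $2\nu^2\tau$. By (7), the weighted sum of the values $s_r(t)$ is at most $3\nu^2\tau$. The first estimate now follows from $r(t)-\ell_i(t)\le s_r(t)$, and the second from (5).

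(ii) Apply (5) at $\bar t$ to the plans $r_j$ and $b_i$ selected at $t$. Together with (7), this gives

$$|\langle e_j(t),d\rangle|\le B\big(s_{r_j}(\bar t)+s_{b_i}(\bar t)\big)\|d\|_{\bar t}\le3B\,s_j(t)\|d\|_{\bar t}.$$

Hence $\|d\|_t\le3B\sqrt\nu\,\|d\|_{\bar t}$, and (ii) follows by duality. ∎

When a stage ends, $g$ has been evaluated at $K$ points $t^0=t,t^1,\dots,t^{K-1}$ since the last visit to Step 1. We call them the *closing series*. Put

$$\bar g=\frac1K\sum_{k=0}^{K-1}g(t^k),\qquad \omega_j^k=\frac{\tau}{s_j(t^k)}-\frac{\langle e_j(t^k),H(t^k)^{-1}\bar g\rangle}{s_j(t^k)^2}.\tag{8}$$

**Theorem 1** *Let (A1)–(A3) and (4) hold.*

*(i) All points visited by PLD lie in $\Omega$, and Step 2 is executed $O(B^6\nu^9L)$ times.*

*(ii) At the end of each stage, the weights (8) define mixtures $F_k$ admissible at $t^k$. Their average is a constant function whose value is at most $\Phi(t)+3\nu^2\tau$.*

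**Proof.** *Location of the points.* If a step between two points of $\Omega$ is accepted, then Lemma 3 and (4) give

$$\Theta(t+d)-\Theta(t)\ge\langle g(t+d),d\rangle\ge\alpha\rho/2.\tag{9}$$

Assume that all points visited so far lie in $\Omega$. By (2) and (9), the value of $\Phi$ at a center is at most $2\nu^2\tau$ below its value at the start of the stage. Over all stages, the loss is at most $4\nu^2M^3\le4M^{11}$.

The initial value of $\Phi$ is at least $-2M^3$, and $\psi^*+M^{-2}\le2M^3$. Lemma 1(i) therefore gives, at the current center,

$$\operatorname{dist}_\infty(t,T)\le5M^{-5}\le\delta/4.$$

It follows that the values $s_r(t)$ of the guard plans $0$ and $Z(t_a-\delta)$ add up to at most

$$4\nu\tau+Z(t_a-\delta)+Z\delta/2\le Zt_a.$$

By (4), $\|d\|_t\le2\rho=1/(4B)$. Applying (5) to these two plans gives $|d_a|\le t_a/4$. Hence $t+d\in\Omega$, which completes the induction. In particular, Lemma 4 applies to every trial point.

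*End of a stage.* Let $\tilde g_k$ be the rounded value of $g(t^k)$. Put $q_k=\tilde g_0+\dots+\tilde g_{k-1}$ and $G=3B\nu^2\tau$. Lemma 4(i) and (4) give

$$\|\tilde g_k-\tilde g_0\|_t^*\le2G+\alpha/2.$$

All tests in the closing series failed. By (4), this implies

$$\langle\tilde g_k,H(t)^{-1}q_k\rangle\le2\alpha\|q_k\|_t^*,\qquad1\le k<K.$$

The case $k=1$ yields $\|\tilde g_0\|_t^*\le2G+5\alpha/2$. Hence $\|\tilde g_k\|_t^*\le4G+3\alpha\le5G$ for all $k$, and

$$(\|q_{k+1}\|_t^*)^2\le(\|q_k\|_t^*+2\alpha)^2+25G^2.$$

By induction, $\|q_k\|_t^*\le2\alpha k+5G\sqrt k$. Since $\sqrt K\ge5G/\alpha$, we have $\|q_K/K\|_t^*\le3\alpha$, and so $\|\bar g\|_t^*\le4\alpha$.

Lemma 4(ii) now gives $\|\bar g\|_{t^k}^*\le\tau$. The second term of $\omega_j^k$ in (8) is therefore at most $\tau/s_j(t^k)$ in absolute value, so $F_k$ is admissible. By the definition of $H$, its gradient is $g(t^k)-\bar g$. These gradients average to zero, and Lemma 4(i) bounds the value of the average at $t$. This proves (ii).

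*Number of steps.* At the start of each stage,

$$\sup_\Omega\Phi-\Phi(t)\le6\nu^2\tau.$$

In the first stage, the left side is at most $4M^3=4\tau$. In later stages, the bound follows from (ii) for the previous stage, because every mixture majorizes $\Phi$.

By (2), $\Theta$ can then grow by at most $8\nu^2\tau$ during the stage. By (9), at most $1536B^2\nu^3$ steps are accepted. Step 2 is executed fewer than $K=O(B^4\nu^6)$ times after each visit to Step 1, and there are $13L+1$ stages. This proves (i). ∎

## 5. STORAGE AND RUNNING TIME

The matrix $H(t)$ is too large to store, so we recompute an entry whenever it is needed. Linear systems can be solved in nearly linear space by modular arithmetic; see (Liu et al 2025) for efficient algorithms. The following elementary version is enough here. It uses Le Verrier's trace method, as in (Csanky 1976).

**Lemma 5** *Let a subroutine supply the entries of an $m\times m$ integer matrix $S$, each of absolute value at most $2^b$, where $b\ge\log_2(2m)$. Then $\det S$ can be computed deterministically with polynomially many bit operations and calls, using $O(mb)$ bits besides the memory of the subroutine.*

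**Proof.** We have $|\det S|\le2^{2mb}$. Fix a prime greater than $m$. Starting from each unit vector in turn, multiply by $S$ repeatedly modulo this prime, and accumulate $\operatorname{tr}S^k$ for $k=1,\dots,m$. Newton's identities, which divide only by $1,\dots,m$, then give the residue of $\det S$. Only $O(m)$ residues are stored.

Do this for successive primes until their product exceeds $2^{2mb+1}$. There are $O(mb)$ such primes, each of $O(b)$ bits. Combine the results one at a time by the Chinese remainder theorem. The current product and residue occupy $O(mb)$ bits, and their final values determine $\det S$. ∎

**Theorem 2** *Under (A1)–(A3), a deterministic algorithm writes out a point $u\in U$, as a list of paths with their flows, such that*

$$\psi(u)-\psi^*\le\varepsilon.$$

*The number of bit operations and subroutine calls is polynomial in $|A|$, $|W|$ and $L$. The working storage is $O(|A|L)$ bits.*

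**Proof.** *Rounding.* By (3), and because $\alpha,\rho\ge M^{-O(1)}$, conditions (4) hold if the coordinates of $d$ and $\tilde g$ are multiples of $M^{-C}$ with error at most $M^{-C}$. Here $C$ is a sufficiently large absolute constant. By Theorem 1(i), (3) and $K\le M^{O(1)}$, every coordinate of $t$, $d$, $\tilde g$ and $q$ then has $O(L)$ bits.

*Passes.* A pass applies Algorithm A to one block at a time. It generates the selected plans once to find the base plan, and again to obtain each $s_j$ and $e_j$ in turn. It keeps only two trees, a constant number of vectors in $\mathbb R^m$ and a constant number of counters. Since $|V|\le2m$, a pass takes polynomial time and $O(mL)$ bits. Adding rounded terms during a pass yields $g(t)$, or any specified entry of $H(t)$, with error below any fixed negative power of $M$.

*Linear systems.* Passes are deterministic, so repeated requests return entries of the same rounded matrix. Scale this matrix and the right-hand side to integers of $O(L)$ bits. By Cramer's rule and Lemma 5, each coordinate of the solution can be computed and rounded within $O(mL)$ bits. The determinants are discarded before the next coordinate is treated.

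By (3), this approximates $H(t)^{-1}q$ to any fixed negative power of $M$. A nonzero $q$ has $\|q\|_t^*\ge M^{-O(1)}$, so the normalization in Step 2 also needs only $O(L)$ digits. By Theorem 1(i), PLD thus runs within the stated bounds.

*Output.* At termination, $3\nu^2\tau\le3M^{-2}$. By Theorem 1(ii) and Lemma 1(i), the average of the mixtures $F_k$ is a constant not exceeding $\psi^*+4M^{-2}$.

The last closing series can be regenerated from the final center. Regenerate it once to approximate $\bar g$. Regenerate it again, and at each $t^k$ approximate $H(t^k)^{-1}\bar g$ and make a pass to compute the weights (8). Replace each weight by a nonnegative lower approximation with $O(L)$ binary digits and error at most $M^{-24}$. Give the remaining weight of each block to its base plan.

The result is still a mixture. On $T$ it differs from $F_k$ by at most $\nu M^{-24}\cdot3MZ\le M^{-2}$. For each of its pair plans $(n,p)$, with weight $\omega$, erase the cycles of $p$ and write out the path with the flow $\omega z_w(n)/K$. Flows listed for the same path are understood to add up.

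The output is exactly the point of $U$ defined by the average of the rounded mixtures. Lemma 1(ii) gives

$$\psi(u)\le\psi^*+7M^{-2}\le\psi^*+\varepsilon.\qquad∎$$

**Remark 1** The theorem also holds when the sets $P_w$ are listed explicitly in the input and $M$ bounds the total number of listed paths. Use the listed paths in the plans, with one mark for each class and path. Only the argument of Case 1 in Lemma 2 is then needed. The time is also polynomial in the length of the list, and the storage remains $O(|A|L)$ bits.

**Remark 2** KLP stop when the gap $\eta(u)=\max_{z\in U}\langle\psi'(u),u-z\rangle$ is at most $\Delta$. If the $c_a$ and $h_w$ are $L_0$-Lipschitz and $D=L_0(m+1)\Gamma^2>0$, then

$$\psi(u)-\psi^*\ge\lambda\eta(u)-D\lambda^2/2\quad\text{for all }\lambda\in[0,1].$$

Thus $\varepsilon=\min\{\Delta/2,\Delta^2/(2D)\}$ ensures $\eta(u)\le\Delta$. Both $L_0$ and $1/\Delta$ enter the bounds only through their logarithms.

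## 6. CONCLUSION

For separable monotone network equilibrium problems, link-based storage is compatible with polynomial time at high accuracy. The usual all-or-nothing partial linearization iteration cannot achieve this with any steps. It becomes possible when each shortest path is supplemented by the best detours, which supply both a barrier and a local metric.

The exponents in Theorem 1 are large, the linear solver is slow, and we have made no numerical tests. The proof also uses separability and the existence of a potential. Finding a practical method with the same storage, and treating asymmetric costs, are left open.
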